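\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}

\title{\bf Equilibria in Variety-Seeking Jump Games:\\ Exact under Low Vacancy, Approximate in General}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a variety-seeking jump game, $n$ agents of $k$ types live on a connected graph, and each moves to an empty node if it finds more types other than its own next to that node. Narayanan, Opatrny, Tummala and Voudouris conjectured that an equilibrium always exists. For $k\ge3$ and arbitrary graphs, this was known only with a single empty node. We prove it for a linear number of empty nodes: for every $k$ there is $\eps_k>0$ such that every game with at most $\eps_k n$ empty nodes has an equilibrium, whatever the graph and the sizes of the types. We get $\eps_k=k^{-O(k^4)}$ in general, and an inverse polynomial in $k$ for types of equal size. On planar graphs, and on graphs excluding any fixed minor, we prove the conjecture for any number of empty nodes once $n$ exceeds a constant times $k^2$. Without any restriction on the game, we show that some assignment lets no agent increase its utility by more than an absolute constant factor. Finally, we show that the price of stability for colorful edges is $\Theta(n)$, already for three types. The unrestricted conjecture for exact equilibria remains open.
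\end{abstract}

\section{Introduction}
In the model of \citet{Sch71}, the residents of a city move to vacant homes when too few of their neighbors resemble them. Its game-theoretic versions replace the city by a graph and let each resident maximize a utility that depends on its neighbors \citep{CLM18,AEG21}. The first question about any such game is whether it has an \emph{equilibrium}, a placement in which nobody wants to move. Statements about the segregation or diversity that selfish behavior produces are statements about equilibria, and they say nothing when there are none.

\citet{NOTV25} introduced jump games in which the agents seek \emph{variety}: the utility of an agent is the number of types, other than its own, found among its neighbors. They showed that improving jumps can cycle, so potential functions cannot settle the question in general. They proved that equilibria exist when there are two types or one empty node, on $3$-regular graphs with two empty nodes, and on paths, cycles, trees, cylinders and (under mild size conditions) tori. They conjectured that every game has an equilibrium.

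The difficulty is that a neighbor need not return the benefit it receives. An agent may be the only green neighbor of many red agents, and yet all of them together add just one to its utility. When it leaves for a slightly better node, they all lose.

\subsection{Our Contribution}
Let $h$ be the number of empty nodes. Our main result (Theorem~\ref{thm:main}) is that every game with $k$ types and $h\le \eps_k n$ has an equilibrium, where $\eps_k>0$ depends only on $k$. The graph is any connected graph, and the types may have any sizes, from one agent to almost all of them. This moves the known range on arbitrary graphs from one vacancy to a positive vacancy rate. The rate we obtain is small. It is $k^{-O(k^4)}$ in general, and $\Omega(1/(k^8\log k))$ if every type has at least $n/(32k^3)$ agents.

The proof goes through the types from largest to smallest and applies a dichotomy. Either a few agents of the next type can be made adjacent to almost every node, or that type and all smaller ones can be kept away from $h$ chosen nodes. In the end every agent has all other large types as neighbors, and no empty node offers more than that.

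If even the largest type cannot be spread in this way, we use a separate criterion (Theorem~\ref{thm:boundary}): an equilibrium exists whenever some $n$ nodes have a boundary of at most a fifteenth of the size of the largest type. This criterion does not restrict $h$. It yields the conjecture on all graphs that exclude a fixed minor, provided that $n\ge Ck^2$ for a constant $C$ depending on the minor (Corollary~\ref{cor:minor}). For large populations, this includes the earlier results on trees, cylinders and tori.

We then drop all restrictions and relax the stability requirement. Every game has an assignment in which no jump multiplies the utility of an agent by more than $366$ (Theorem~\ref{thm:approx}). We have not optimized the constant, and the bound is informative only when $k$ is large. Its point is that it does not grow with $k$, $n$ or the graph.

Finally, \citet{NOTV25} asked for tight bounds on the price of stability. For the number of colorful edges they had a lower bound of about $3/2$ and an upper bound of $2n$. We show that the answer is $\Theta(n)$, even with three types (Theorem~\ref{thm:pos}).

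\subsection{Related Work}
Strategic Schelling games were first studied for agents who prefer their own type \citep{CLM18,EFL19,AEG21}. There, equilibria can fail to exist, and deciding their existence is NP-hard \citep{AEG21,KBFN24}. Preferences for mixed neighborhoods were considered by \citet{FLMS23}, with single-peaked utilities, and by \citet{NSV25}, whose agents maximize the fraction of neighbors of other types. The variety utility is due to \citet{LNO25}, who showed that the corresponding \emph{swap} game has a potential on every graph.

Several recent papers study neighboring models. \citet{DESV26} let utilities depend only on the number of occupied neighbors, and show that jump-stable allocations need not exist. \citet{ALS26} give a potential for games in which agents of several types share resources. \citet{BBB26} assign tenants to houses that are ranked by a diversity index, such as the number of distinct types; some of their stability notions can always be met and others cannot.

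Surrounding the empty nodes by a single type is a device used by \citet{FLMS23} and \citet{NOTV25}, and we also use the two-type potential argument of the latter paper. Our other tools are standard: domination by random sets \citep{AS16}, Hall's theorem, repeated use of separators in the manner of \citet{Fre87}, and nested maximizers of edges minus a price per node, as in \citet{GGT89}. Large degrees alone do not allow every node to be adjacent even to two given types \citep{Zel89}. Our constructions therefore have to discard some nodes, and most of the work is in limiting the effect on the others.

\section{Preliminaries}
There are $n$ agents, divided into $k\ge2$ types of sizes $n_1\ge n_2\ge\dots\ge n_k\ge1$. We call type $1$ \emph{red} and type $2$ \emph{blue}, and write $[j]=\{1,\dots,j\}$. The graph $G=(V,E)$ is finite, simple and connected, and $h=|V|-n\ge1$. We write $\Gamma(v)$ for the set of neighbors of $v$, and $\Gamma[v]=\Gamma(v)\cup\{v\}$. The \emph{boundary} of $U\subseteq V$ consists of the nodes of $U$ that have a neighbor outside $U$.

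An \emph{assignment} places all agents on distinct nodes, and a \emph{partial assignment} places some of them. A node, or the agent on it, \emph{sees} type $t$ if an adjacent node holds an agent of type $t$. The \emph{value} of a node for type $t$ is the number of types other than $t$ that it sees. The \emph{utility} of an agent is the value of its node for its own type. Placing further agents never lowers a value.

Values for type $t$ do not depend on where the agents of type $t$ are. Hence an agent who jumps to an empty node obtains exactly the current value of that node. For $\alpha\ge1$, an agent is \emph{$\alpha$-content} if no empty node has a value for its type greater than $\alpha$ times its utility. An assignment is an \emph{$\alpha$-approximate equilibrium} if all agents are $\alpha$-content, and an \emph{equilibrium} if this holds with $\alpha=1$.

An edge is \emph{colorful} if its ends hold agents of different types. For a game that has an equilibrium, divide the largest number of colorful edges in an assignment by the largest number in an equilibrium. The \emph{price of stability} for colorful edges is the supremum of this ratio over such games with at most $n$ agents.

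\section{Existence of Equilibria}
We begin with graphs in which the agents can be almost cut off from the empty nodes.

\begin{theorem}\label{thm:boundary}
There is an equilibrium if some set $U$ of $n$ nodes has a boundary of size at most $n_1/15$.
\end{theorem}

\begin{proof}
Let $B$ be the boundary, $b=|B|$ and $I=U\setminus B$. Call an assignment on $U$ \emph{sealed} if all of $B$ is red and every non-red agent has utility at least $1$. A sealed assignment is an equilibrium, since an empty node has value $0$ for red and at most $1$ for any other type. This is property $(\mathbf{P_0})$ of \citet{NOTV25}.

\medskip\noindent
{\bf Case 1: $n_2\le |I|/2$.}
Fill $B$ with red agents. Every isolated node of $G[I]$ now sees red. A minimal edge cover partitions the other nodes of $I$ into $\sigma\le|I|/2$ stars, each with a center and at least one leaf. Order the stars from largest to smallest. Fill their centers in this order, first with the remaining red agents, then with type $3$, type $4$, and so on. There are $|I|-n_2\ge\sigma$ such agents. If all centers are red, any placement of the remaining agents on $I$ is sealed.

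Otherwise, let $t\ge3$ be the last type used, and suppose it occupies $g$ centers. Call a non-center node of $I$ \emph{safe} unless it is a leaf of one of these last $g$ stars. We claim that at least $n_t-g$ nodes are safe.
\begin{itemize}
\item If $g\le\sigma/2$, at least half of the non-center nodes of $I$ are safe. There are at least $n_2+n_t-g\ge2(n_t-g)$ non-center nodes, because no blue agent has been placed.
\item If $g>\sigma/2$, then $g>\sigma-g\ge n_1-b\ge b$. The first $\sigma-g$ stars have at least $\sigma-g\ge n_1-b\ge n_t-g$ leaves.
\end{itemize}
Put the rest of type $t$ on safe nodes and complete the assignment on $I$ arbitrarily. In every star, the type of the center differs from the type of each leaf. So the assignment is sealed.

\medskip\noindent
{\bf Case 2: $n_2>|I|/2$.}
The number of agents that are neither red nor blue is $s\le n-2n_2<b$. Let $L$ be the set of nodes of $I$ with degree at least $2$. Each node of $I\setminus L$ has its only neighbor in $B\cup L$, since $G$ is connected and $|V|\ge3$. If $|L|\le n_1-b$, any assignment on $U$ that makes $B\cup L$ red is therefore sealed.

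So assume $|L|>n_1-b\ge14b$. Label the nodes of $U$ independently and uniformly with $0$, $1$ or $2$. A node of $L$ has label $0$ and neighbors labeled $1$ and $2$ with probability at least $2/27$. Fix a labeling with at least $2|L|/27>s$ such nodes, and put the agents of types $3,\dots,k$ on $s$ of them. Give each of these agents a red neighbor on a node labeled $1$ and a blue neighbor on a node labeled $2$. This uses at most $s<n_2$ agents of each of the two types. Fill the rest of $U$ arbitrarily.

Now the empty nodes see only red and blue, and the agents of all other types have utility at least $2$. Let red and blue agents make improving jumps for as long as possible. An agent who jumps had utility $0$, so all its neighbors had its own type. Hence no utility decreases, and the empty nodes still see only red and blue. The total utility grows with each jump, so the process stops. Since no empty node has value above $2$, the final assignment is an equilibrium.
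\end{proof}

For $c\ge1$, say that $G$ has \emph{$c$-separators} if every set $X\subseteq V$ can be partitioned into $A,S,A'$ with $|A|,|A'|\le2|X|/3$, $|S|\le c\sqrt{|X|}$, and no edge between $A$ and $A'$. Planar graphs have $2\sqrt2$-separators \citep{LT79}, and graphs with no $K_p$ minor have $p^{3/2}$-separators \citep{AST90}.

\begin{corollary}\label{cor:minor}
If $G$ has $c$-separators and $n\ge(500ck)^2$, there is an equilibrium, whatever the number of empty nodes.
\end{corollary}

\begin{proof}
We claim that every induced subgraph $H$ with at least $m\ge1$ nodes contains a set $X$ with $m/3\le|X|\le m$ whose boundary in $H$ has size at most $6c\sqrt{|X|}$. If $m<9c^2$, any $m$ nodes will do. Otherwise start with $X=V(H)$, whose boundary is empty. While $|X|>m$, take a partition $A,S,A'$ of $X$ as above, and let $X_1=A\cup S$ and $X_2=A'\cup S$. As $|S|<|X|/3$, we have $|X|/3\le|X_i|<|X|$. Also $|X_1|+|X_2|\ge|X|$, so $\sqrt{|X_1|}+\sqrt{|X_2|}\ge\frac43\sqrt{|X|}$. The boundaries of $X_1$ and $X_2$ have total size at most $6c\sqrt{|X|}+2|S|\le8c\sqrt{|X|}$. Thus some $X_i$ has a boundary of size at most $6c\sqrt{|X_i|}$, and we replace $X$ by it. This proves the claim.

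Start with $U=\emptyset$. While $|U|<n$, add to $U$ the set given by the claim for $H=G-U$ and $m=n-|U|$. The final boundary has size at most
\[
6c\sqrt n\sum_{i\ge0}(2/3)^{i/2}<33c\sqrt n\le\frac{n}{15k}\le\frac{n_1}{15},
\]
and Theorem~\ref{thm:boundary} applies.
\end{proof}

We now turn to arbitrary graphs. Set
\[
K=16k^3,\qquad \eps_k=(2K)^{-2kK-2},\qquad \eps'_k=\frac1{60k^2K^2\ln(2K)}.
\]
For the rest of this section we assume that at least one of the following holds.
\begin{description}
\item[(A)] $h\le\eps_kn$.
\item[(B)] $h\le\eps'_kn$, and every type has at least $n/(32k^3)$ agents.
\end{description}
In both cases $1\le h\le\eps'_kn$. It follows that $n_1\ge K$ and $|V|\le2n\le2kn_1$.

For $0\le j\le k$, a \emph{$j$-scaffold} is a partial assignment together with a set $W$ of empty nodes such that
\begin{itemize}
\item every placed agent has a type in $[j]$ and sees all other types in $[j]$;
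\item every node of $W$ sees all types in $[j]$;
\item $|W|\ge|V|-jn_1/(2k)$.
\end{itemize}
In particular, $|W|\ge|V|-n_1/2\ge|V|/2$. Placing nobody and taking $W=V$ gives a $0$-scaffold.

Given the set $W$ of a scaffold, write $w=|W|$, and let $q_v=|W\setminus\Gamma[v]|/w$ for $v\in W$. Let $r_t=\lceil n_t/K\rceil$. We call type $t$ \emph{visible in $W$} if
\[
\frac1w\sum_{v\in W}q_v^{\,r_t}\le\frac1K .
\]
Informally, a small random sample of the type would already be seen by almost all of $W$. The next two lemmas treat the two sides of this condition.

\begin{lemma}\label{lem:grow}
If type $t$ is visible in the set $W$ of a $(t-1)$-scaffold, then there is a $t$-scaffold.
\end{lemma}

\begin{proof}
Remove all agents and keep only the set $W$. Let $r=r_t$, and note that $r\le2n_1/K$, so $tr\le w$. Choose disjoint sets $R_1,\dots,R_t\subseteq W$ of size $r$ uniformly at random, and let $R$ be their union. Call $v\in W$ \emph{missed} if $\Gamma[v]$ is disjoint from some $R_s$. This has probability at most $tq_v^r$. By visibility and Markov's inequality, with probability at least $1/2$ no more than $2tw/K$ nodes are missed.

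If $r=1$, the nodes in two given sets $R_s,R_{s'}$ are non-adjacent with probability $\frac1{w-1}\sum_vq_v\le2/K$. So $R$ fails to be a clique with probability at most $t^2/K<1/4$. We can therefore fix the sets so that at most $2tw/K$ nodes are missed and, if $r=1$, so that $R$ is a clique. The nodes of $W\setminus R$ that are not missed are called \emph{clients}. Every client has a neighbor in every $R_s$.

\medskip\noindent
{\bf Case 1: $r=1$.}
Put one agent of type $s$ on $R_s$ for each $s\in[t]$, and let $W'$ be the set of clients.

\medskip\noindent
{\bf Case 2: $r\ge2$.}
Then $r\le2n_t/K$. Let each client pick one neighbor in each $R_s$. For $Y\subseteq R$, let $C(Y)$ be the set of clients that picked a node of $Y$. Choose $Y$ to maximize $t|Y|-|C(Y)|$. Comparing $Y$ with $\emptyset$ and with its supersets gives
\[
|C(Y)|\le t|Y|,\qquad\text{and}\qquad |C(Y')\setminus C(Y)|\ge t|Y'|\quad\text{for all }Y'\subseteq R\setminus Y.
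\]
By Hall's theorem, each node of $R\setminus Y$ can be given $t$ \emph{private} clients that picked it and lie outside $C(Y)$, with no client given twice.

Fill $R_s\setminus Y$ with type $s$, for each $s\in[t]$. On the private clients of each node of $R\setminus Y$, put one agent of each type in $[t]$. We use at most $(t+1)r\le n_t$ agents of any type, so there are enough. The agents on $R\setminus Y$ see all of $[t]$ through their private clients. Every client outside $C(Y)$ sees all of $[t]$ through the nodes it picked. Let $W'$ consist of the clients outside $C(Y)$ that are still empty. It omits at most $t|Y|+t|R\setminus Y|=t^2r$ clients.

\medskip
In both cases, the partial assignment and $W'$ meet the first two conditions of a $t$-scaffold. The third holds because
\[
|W\setminus W'|\le\frac{2tw}K+tr+t^2r\le\frac{4k^2n_1}K+\frac{4k^2n_1}K=\frac{n_1}{2k}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:hide}
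Suppose that type $t$ is not visible in the set $W$ of a $(t-1)$-scaffold, and let $m=n_t+\dots+n_k$. If $t=1$, there is an equilibrium. If $t\ge2$, there are disjoint sets $S,Q\subseteq W$ with $|S|=m$, $|Q|=h$, and no edge between them.
\end{lemma}

\begin{proof}
Let $r=r_t$, so that $m\le kKr$. Let $Z=\{v\in W:q_v^r>1/(2K)\}$. Since type $t$ is not visible, $|Z|\ge w/(2K)\ge|V|/(4K)\ge h$.

\medskip\noindent
{\bf Case 1: $m\ge w/(4K)$.}
Then $w/r\le4kK^2$, and every $v\in Z$ satisfies
\[
|\Gamma[v]\cap W|=(1-q_v)w\le w\ln(1/q_v)\le\frac wr\ln(2K)\le4kK^2\ln(2K).
\]
Let $Q$ be any $h$ nodes of $Z$. As $h\le\eps_k'n$, at most $n/(15k)\le n_1/15$ nodes of $W$ belong to $Q$ or are adjacent to it. If $t=1$, then $W=V$, and Theorem~\ref{thm:boundary} applies to $V\setminus Q$. If $t\ge2$, the other nodes of $W$ number at least $|V|-n_1/2-n_1/15\ge n-n_1\ge m$, and we choose $S$ among them.

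\medskip\noindent
{\bf Case 2: $m<w/(4K)$.}
Then $m<n/(32k^3)$, so $t\ge2$ and assumption (A) holds. Let $S$ be a uniformly random $m$-subset of $W$, and let $\mu=m/w$. For $v\in Z$ we have $q_v>1/(2K)>2\mu$, which implies $q_v-\mu\ge q_v^2(1-\mu)$. Hence
\[
\Pr\bigl[S\cap\Gamma[v]=\emptyset\bigr]=\prod_{i=0}^{m-1}\frac{q_vw-i}{w-i}\ge\Bigl(\frac{q_v-\mu}{1-\mu}\Bigr)^m\ge q_v^{2m}\ge(2K)^{-2kK}.
\]
The expected number of $v\in Z$ with $S\cap\Gamma[v]=\emptyset$ is thus at least $\frac{|V|}{4K}(2K)^{-2kK}=K\eps_k|V|\ge h$. Fix $S$ with at least $h$ such nodes, and let $Q$ consist of $h$ of them.
\end{proof}

\begin{theorem}\label{thm:main}
On every connected graph, a game with $k$ types of arbitrary sizes and at most $\eps_kn$ empty nodes has an equilibrium. If every type has at least $n/(32k^3)$ agents, the same holds with up to $\eps'_kn$ empty nodes.
\end{theorem}

\begin{proof}
Start with the $0$-scaffold and apply Lemma~\ref{lem:grow} for as long as possible. We reach a $j$-scaffold with set $W$ such that either $j=k$ or type $j+1$ is not visible in $W$. If $j=0$, Lemma~\ref{lem:hide} gives an equilibrium. If $1\le j<k$, it gives sets $S,Q\subseteq W$. If $j=k$, let $S=\emptyset$ and let $Q$ be any $h$ nodes of $W$. We extend the scaffold in three steps.
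\begin{enumerate}
\item Put all agents of types $j+1,\dots,k$ on $S$.
\item Put the unplaced agents of types $2,\dots,j$ on $W\setminus(S\cup Q)$. They fit, because this set has at least $n-n_1/2-|S|\ge n_2+\dots+n_j$ nodes.
\item Sort the empty nodes of $G$ by increasing value for red, with the nodes of $Q$ first among nodes of equal value. Leave the first $h$ nodes empty, and put the unplaced red agents on the others.
\end{enumerate}
Step 3 changes no value for red, so the agents placed in that step do not want to jump.

Each of the $h$ nodes of $Q$ sees exactly the types in $[j]$, and has value $j-1$ for red. By the order used in Step 3, a node that stays empty either belongs to $Q$ or has value at most $j-2$ for red. In the second case it sees at most $j-1$ types. Consequently, every empty node has value at most $j-1$ for the types in $[j]$, and at most $j$ for the other types.

The agents of the scaffold and those placed in Step 2 have types in $[j]$ and utility at least $j-1$. The agents placed in Step 1 have types outside $[j]$ and utility at least $j$. Hence the assignment is an equilibrium.
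\end{proof}

\section{Existence of Approximate Equilibria}
In this section there is no assumption on $h$, $k$ or the sizes of the types. We place the agents in batches. The agents of a batch all get utility at least some $d\ge1$, while the empty nodes see $O(d)$ types and the unplaced agents have $O(d)$ types. Whatever happens later, that batch stays approximately content.

Fix a partial assignment, and let $V'$ be its set of empty nodes. Let $b(v)$ be the number of types that $v$ sees in it. For $U\subseteq V'$ and $v\in V'$, define the \emph{load} of $v$ as
\[
\ell_U(v)=b(v)+|\Gamma(v)\cap U|.
\]
However we fill $U$, node $v$ then sees at most $\ell_U(v)$ types. Our first lemma selects a batch and a region for it. The batch must be large enough to exhaust most types, but not so large that a few types make up most of it.

\begin{lemma}\label{lem:sweep}
Suppose that the unplaced agents have at least two types. Then there are an integer $p\ge0$, a set $P$ of unplaced agents with at least two types, and a set $U\subseteq V'$ with $|U|=|P|$, such that:
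\begin{enumerate}
\item[(1)] $\ell_U(v)\ge\max\{1,p\}$ for $v\in U$, and $\ell_U(v)\le2p+4$ for $v\in V'\setminus U$;
\item[(2)] $5p(\theta-1)\le|P|$, where $\theta$ is the largest number of agents of one type in $P$;
\item[(3)] the unplaced agents outside $P$ have at most $5p+4$ types.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $n'$ be the number of unplaced agents. List them in rounds, where each round takes one agent from every type not yet exhausted. Let $P_c$ be the first $c$ agents, and let $\theta_c$ be the round of the $c$-th agent. Then $\theta_c$ is the largest number of agents of one type in $P_c$.

We follow a sequence of pairs $(c,p)$, a \emph{capacity} and a \emph{price}, starting at $(2,|V|)$. From $(c,p)$ we move to $(c+1,p)$ if $c<n'$ and $5p(\theta_{c+1}-1)\le c+1$, and to $(c,p-1)$ otherwise. For $X\subseteq V'$, let
\[
f(X)=|E(G[X])|+\sum_{v\in X}b(v),
\]
so that adding a node $v$ to $X$ increases $f$ by $\ell_X(v)$. Initially $U=\emptyset$. At each pair, we replace $U$ by a largest maximizer of $f(X)-p|X|$ over the sets $X$ with $U\subseteq X\subseteq V'$ and $|X|\le c$. We stop as soon as $|U|=c$, and set $P=P_c$.

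While the price is $|V|$, the set $U$ stays empty. If the price reaches $0$, we stop at once, because $f$ is monotone and $|V'|>n'$. So the process stops, and the price has been lowered at least once by then. From now on, $(c,p)$ is the final pair.

Property (2) holds at every pair of the sequence. Property (3) is trivial if $c=n'$. Otherwise, the last decrease of the price was made at a pair $(c',p+1)$ with $c'\le c<n'$, so $5(p+1)(\theta_{c'+1}-1)>c'$. Any type with an unplaced agent outside $P_{c'}$ has at least $\theta_{c'+1}-1$ agents in $P_{c'}$. There are thus fewer than $5(p+1)$ such types, which gives (3).

It remains to prove (1). Let $U^-$ be the set chosen at the preceding pair, and let $Y=U\setminus U^-\ne\emptyset$. By the choice of $U$,
\begin{equation}\label{eq:swap}
\ell_{U\setminus\{v\}}(z)\le\ell_U(v)\qquad\text{for all }v\in Y,\ z\in V'\setminus U.
\end{equation}
When a node entered $U$, its load was at least the price at that time. Loads only grow and prices only fall, so all loads in $U$ are at least $p$. Suppose that some $v\in U$ has load $0$. Then $v$ entered at price $0$, so $v\in Y$. By \eqref{eq:swap}, no edge leaves the set $(V'\setminus U)\cup\{v\}$. This set is nonempty, and it is not all of $V$ because $|U|\ge2$. That contradicts connectivity, and proves the lower bound.

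For the upper bound, by \eqref{eq:swap} it suffices to find $v\in Y$ with $\ell_U(v)\le2p+3$. The preceding pair is $(c-1,p)$ or $(c,p+1)$, and $|U^-|$ is less than its capacity. If $Y=\{v\}$, that pair must be $(c,p+1)$, and the optimality of $U^-$ gives $\ell_U(v)\le p+1$. If $|Y|\ge2$, delete one node of $Y$ from $U$ to obtain a set $X$ of size $c-1$. The optimality of $U^-$ gives
\[
\sum_{v\in X\setminus U^-}\ell_X(v)\le2\bigl(f(X)-f(U^-)\bigr)\le2(p+1)\,|X\setminus U^-|.
\]
So some $v\in Y$ has $\ell_X(v)\le2p+2$, and therefore $\ell_U(v)\le2p+3$.
\end{proof}

\begin{lemma}\label{lem:seat}
Let $p,P,U$ be as in Lemma~\ref{lem:sweep}, and let $d=\max\{1,\lfloor p/26\rfloor\}$. A nonempty subset of $P$ can be placed on $U$ so that each of its agents has utility at least $d$, and the rest of $P$ has at most $d$ types.
\end{lemma}

\begin{proof}
Write $c=|P|=|U|$.

\medskip\noindent
{\bf Case 1: $p<26$.}
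Here $d=1$. While the unplaced agents of $P$ have at least two types, take an empty node $v\in U$. If $v$ sees some type, put an agent of a different type on it. Otherwise, as $\ell_U(v)\ge1$, it has an empty neighbor in $U$, and we put agents of two different types on these two nodes.

\medskip\noindent
{\bf Case 2: $p\ge26$ and $\theta=1$.}
The agents of $P$ have distinct types, and we place all of them arbitrarily on $U$. The agent on $v$ has utility at least $\max\{b(v)-1,|\Gamma(v)\cap U|\}\ge(p-1)/2\ge d$.

\medskip\noindent
{\bf Case 3: $p\ge26$ and $\theta\ge2$.}
By (2), $\theta-1\le c/(130d)$, and so $\theta\le c/(65d)$. Let $m_t$ be the number of agents of type $t$ in $P$. Call the $d$ most numerous types of $P$ \emph{heavy}, and let $M<c$ be their total number of agents in $P$. Then
\[
\sum_tm_t^2\le\theta M+\frac Md\,c\le\frac{66}{65}\cdot\frac{Mc}d .
\]
The probability $\pi$ that three distinct random agents of $P$ have the same type therefore satisfies
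\begin{equation}\label{eq:pi}
\pi=\sum_t\frac{m_t(m_t-1)(m_t-2)}{c(c-1)(c-2)}\le\frac{\theta-1}c\sum_t\frac{m_t^2}{c^2}\le\frac{M}{128\,d^2c}.
\end{equation}

Let $\delta=24d$, and call $v\in U$ \emph{needy} if $b(v)\le2d$. A needy node has at least $p-2d\ge\delta$ neighbors in $U$. Choose $\delta$ edges of $G[U]$ at each needy node, and let $H$ be the graph formed by all chosen edges. Its degrees $D_v$ sum to at most $2\delta c$, and $D_v\ge\delta$ if $v$ is needy.

Place $P$ on $U$ by a uniformly random bijection. For a needy node $v$, let $x_{v,t}$ be the number of its $H$-neighbors of type $t$, and set
\[
a_v=\frac{4D_v}\delta\ge4,\qquad X_v=\sum_t\max\{0,\,x_{v,t}-a_v\}.
\]
For every real $a\ge4$ and integer $x\ge0$, we have $a^2(x-a)\le\frac4{15}x(x-1)(x-2)$. Indeed, the left side is at most $0$ for $x\le4$, at most $16$ for $x=5$, and at most $4x^3/27$ in general, while $x(x-1)(x-2)\ge5x^3/9$ for $x\ge6$. Counting ordered triples of $H$-neighbors of equal type, we get
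\[
\mathbb E[X_v]\le\frac4{15}\cdot\frac{D_v^3\pi}{a_v^2}=\frac{\delta^2\pi D_v}{60}.
\]
Fix a bijection for which $\sum_vX_v\le\delta^3\pi c/30$, the sum being over the needy nodes.

As long as some occupied node of $U$ sees at most $2d$ types, remove its agent. Let $Y$ be the set of nodes emptied in this way; all of them are needy. When $v$ is emptied, it has at most $2da_v+X_v=D_v/3+X_v$ occupied $H$-neighbors. Every edge of $H$ that meets $Y$ is counted by this bound when the first of its ends is emptied. There are at least $\frac12\sum_{v\in Y}D_v$ such edges, so $\sum_{v\in Y}D_v\le6\sum_vX_v$. With \eqref{eq:pi}, this gives
\[
|Y|\le\frac6\delta\sum_vX_v\le\frac{\delta^2\pi c}5\le\frac{576}{640}\,M\le M .
\]

Every node of $U\setminus Y$ now sees at least $2d+1$ types. Remove all agents of $P$ that have a heavy type. Each node of $U\setminus Y$ still sees at least $d+1$ types, so it has value at least $d$ for every type. Since $|U\setminus Y|\ge c-M$, there is room to put the non-heavy agents removed earlier on empty nodes of $U\setminus Y$. Then all $c-M\ge1$ non-heavy agents of $P$ are placed, with utility at least $d$.
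\end{proof}

\begin{theorem}\label{thm:approx}
Every variety-seeking jump game has a $366$-approximate equilibrium.
\end{theorem}

\begin{proof}
We prove that every partial assignment can be completed so that all newly placed agents are $366$-content. We use induction on the number of unplaced agents. If they have at most one type, put them on the empty nodes of highest value for that type.

Otherwise apply Lemmas~\ref{lem:sweep} and~\ref{lem:seat}. After that, as long as some empty node of $U$ sees more than $d$ types, put an unplaced agent of $P$ on it; one exists because $|U|=|P|$. Call the agents placed so far in this step the \emph{batch}. The batch is nonempty, and its agents have utility at least $d$. An empty node now sees at most $d$ types if it is in $U$, and at most $2p+4$ types in any case. The unplaced agents have at most $5p+4+d$ types.

Place the remaining agents by the induction hypothesis. Since $p\le26d+25$, a node that stays empty sees at most
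\[
(2p+4)+(5p+4+d)\le183(d+1)\le366d
\]
types. So the agents of the batch are $366$-content as well.
\end{proof}

\section{Quality of Equilibria}
We close by showing that one agent can force every equilibrium to have few colorful edges.

\begin{theorem}\label{thm:pos}
The price of stability for colorful edges is $\Theta(n)$, even for games with three types.
\end{theorem}

\begin{proof}
\citet{NOTV25} proved that no assignment has more than $2n$ times as many colorful edges as any equilibrium, which gives the upper bound. For the lower bound, take $a\ge1$ red agents, $a$ blue agents and one green agent, so $n=2a+1$.

Fix a prime $p>n$ and let $H$ be the Platonic graph modulo $p$ \citep[see][]{LR04}. Its nodes are the nonzero vectors of $\mathbb F_p^2$ up to sign, and $u,v$ are adjacent if $\det(u,v)=\pm1$. We need two facts about $H$.
\begin{itemize}
\item Every neighborhood induces a cycle of length $p$. By the transitive action of $\mathrm{SL}_2(\mathbb F_p)$, it is enough to check $(1,0)$. Its neighbors are the nodes $(x,1)$, and two of them are adjacent when their first coordinates differ by $\pm1$.
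\item Distinct nodes $u,v$ have at most two common neighbors. The conditions $\det(u,z)=\pm1$ and $\det(v,z)=\pm1$ have two solutions up to sign if $u,v$ are linearly independent, and none otherwise.
\end{itemize}

Start with a complete bipartite graph $D$ that has $a$ nodes on each side. For each edge of $D$, add $n$ new nodes adjacent to both of its ends. Then, for each edge $e$ of the resulting graph, take a new copy of $H$ and identify one of its edges with $e$. This is the graph $G$. Both $D$ and the copies of $H$ are induced subgraphs, and every edge lies in a copy. A node outside $D$ lies in at most two copies and has at most two neighbors in $D$.

Putting red on one side of $D$ and blue on the other gives at least $a^2$ colorful edges. The game has an equilibrium: put the green agent anywhere, and alternate red and blue on consecutive nodes of a cycle in its neighborhood. Then all agents have utility $2$.

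Now take any equilibrium, and let $g$ be the node of the green agent. All degrees exceed $n$, so every red agent has an empty neighbor, and the green agent must have positive utility. Hence some $p$-cycle in $\Gamma(g)$ contains an occupied node. It also contains an empty one, so some empty node sees green and another type. By symmetry, assume that this type is red. Then every blue agent has utility $2$, and so is adjacent to $g$. We count the colorful edges in four groups.
\begin{itemize}
\item At most $2a$ of them meet $g$.
\item A red agent has at most two blue neighbors within any one copy of $H$. If the copy contains $g$, this is the second fact above. If not, only its two attachment nodes can be adjacent to $g$. So at most $4a$ red--blue edges have their red end outside $D$.
\item At most $2a$ red--blue edges have their red end in $D$ and their blue end outside $D$.
\item Consider the red--blue edges inside $D$. If $g\notin D$, at most two blue agents are in $D$, and there are at most $2a$ such edges. If $g\in D$ and a blue agent is on $y\in D$, then one of the $n$ nodes added for the edge $gy$ is empty, and it sees green and blue. So every red agent is adjacent to $g$ as well. All red and blue agents in $D$ are then on the same side, and there are no such edges.
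\end{itemize}
Every equilibrium thus has at most $10a$ colorful edges, and the ratio is at least $a/10=(n-1)/20$.
\end{proof}

\section{Conclusion and Open Problems}
We proved the existence conjecture of \citet{NOTV25} on all connected graphs when the vacancy rate is below a threshold that depends only on $k$, and at every vacancy rate on graphs excluding a fixed minor when $n$ is at least a constant times $k^2$. We also showed that it holds up to a constant factor in all games.

We have neither proved nor refuted the exact conjecture in general. Two cases seem to need new ideas. One is that of bounded-degree expanders in which, say, half of the nodes are empty: no set of $n$ nodes has a small boundary, and too many nodes are empty to hide a type from them. The other is that of many very small types, such as types of size two.

It would also be interesting to know whether an inverse polynomial vacancy rate suffices for arbitrary type sizes, and whether the factor in Theorem~\ref{thm:approx} can be brought close to $1$. Our proof of that theorem solves densest subgraph problems with a size constraint, so it does not give a polynomial-time algorithm. Finally, the price of stability remains undetermined for the total utility of the agents, and for colorful edges when the types have equal sizes.

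\end{document}
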